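\documentclass[aps,prb,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{Conductance with a multi-channel voltage probe\\ as an average over phase-coherent mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The question is addressed whether a conductor with a voltage probe is an average of phase-coherent conductors. For the mean currents of non-interacting electrons in linear response, this is shown to be exactly true for one probe with any number $N$ of channels, attached to any sample. The reservoir of the probe may be replaced by a random unitary mirror, whose distribution depends only on the reflection matrix seen from the probe. The mirror is constructed from Gaussian white noise (by a limit, if a transmission eigenvalue into the probe equals one). For $N>1$ no single distribution serves all samples. With two or more probes, the equivalence holds for all samples if and only if the probes together, or the current leads together, have at most two channels. In every other case there is a time-reversal symmetric sample which is not an average of phase-coherent conductors of any kind.
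\end{abstract}
\maketitle

\section{Introduction}

Interference can disappear from a measurement for a purely classical reason: each electron is scattered coherently, but by a conductor which differs from one electron to the next. B\"uttiker's voltage probe\cite{Buettiker} appears to work differently. It removes an electron from the conductor and returns another one, in a way which is fixed by the condition of zero net current. Here we determine when the two mechanisms give the same mean currents.

The question is suggested by a calculation of Brouwer and Beenakker\cite{BB95} for a chaotic cavity with two single-channel point contacts (see also Ref.~\onlinecite{BM95}). They attached a single-channel voltage lead through a barrier of transparency $\Gamma$. The fluctuations of the conductance $G$ were reduced, but the average (in units of $2e^2/h$) was
\begin{equation}
\langle G\rangle=\tfrac13\quad(\beta=1),\qquad \langle G\rangle=\tfrac12\quad(\beta=2),
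\label{BBmean}
\end{equation}
for every $\Gamma$. Here $\beta=1$ ($2$) if time-reversal symmetry is preserved (broken). A smaller variance at a fixed mean is what a partial average over the phase-coherent ensemble would produce. For a lead with $N>1$ channels, however, the mean for $\beta=1$ does change.\cite{BB95,BM95,BB97}

The case $N=1$ is understood. Pilgram, Samuelsson, F\"orster, and B\"uttiker\cite{Pilgram,Foerster} proved that a single-channel probe acts as a mirror with a uniformly distributed reflection phase, and that this holds for the full counting statistics. They pointed out that independent phases do not in general reproduce two or more probes, and they found no extension to a multi-channel probe. A multi-channel stub with a fluctuating potential reproduces the effect of a probe on weak localization, after an ensemble average and in the limit of many channels.\cite{Polianski,Michaelis} A stub which is monitored by measurements gives results close to those of a probe, but not the same.\cite{Monitored}

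In quantum information theory, an average of coherent evolutions is called a mixed-unitary channel. Every completely positive map on $2\times2$ matrices which preserves the trace and the unit matrix is of this form, but in higher dimensions this is no longer so.\cite{LS,MW} It remains true close to the completely depolarizing map.\cite{Watrous} These results apply to a conductor with two current-carrying modes, or to one in which almost every electron enters the probe. They do not decide the general case.

We will show that, as far as the linear-response mean currents of non-interacting electrons are concerned, \emph{one} voltage probe is always a random mirror. This holds sample by sample, for any number of channels and any coupling strength (Sec.~\ref{one}). What is special about $N=1$ is that the mirror need not be adapted to the sample and need not break time-reversal symmetry. This is shown in Sec.~\ref{versus}, together with the consequences for a chaotic cavity. For \emph{several} probes we find all channel numbers for which the equivalence holds in every sample (Sec.~\ref{several}). The smallest counterexample has two probes, with two channels and one channel. The equivalence is defined in Sec.~\ref{formulation}.

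\section{Formulation of the problem}
\label{formulation}

The sample has current leads with a total of $n$ modes, of which $n_1$ belong to the source and $n_2=n-n_1$ to the drain. It also has $K$ voltage leads, each with its own reservoir. Voltage lead $a$ has $N_a\ge1$ modes, and $N=\sum_aN_a$. The electrons do not interact, and we work in linear response at zero temperature. The sample, including any tunnel barriers, is then described by a unitary matrix
\begin{equation}
S=\begin{pmatrix}s&t'\\ t&r\end{pmatrix},
\end{equation}
where $s$ is $n\times n$ and $r$ is $N\times N$. Time-reversal symmetry means $S=S^\T$. We write $P_a$ for the projector onto the modes of voltage lead $a$, $E_{ij}$ for the matrix units, and an asterisk for complex conjugation.

Let the $n\times n$ matrix $\rho$ be the excess occupation of the incoming modes in the current leads. It is diagonal if these modes come directly from reservoirs, and need not be diagonal if they have first passed through a mode mixer. Voltage lead $a$ injects $\mu_aP_a$. It draws no current if $\sum_b\Lambda_{ab}\mu_b=\tr B_a\rho$, where we define
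\begin{equation}
\Lambda_{ab}=N_a\delta_{ab}-\tr P_arP_br^\dagger,\qquad A_a=t'P_at'^\dagger,\qquad B_a=t^\dagger P_at .
\end{equation}
We assume throughout that $\Lambda$ is invertible, so that the probe voltages are determined. The outgoing occupation in the current leads is then\cite{Buettiker,DP}
\begin{equation}
\Phi(\rho)=s\rho s^\dagger+\sum_{a,b}A_a(\Lambda^{-1})_{ab}\tr B_b\rho .
\label{Phi}
\end{equation}
The probability of transfer from mode $j$ to mode $i$, and the two-terminal conductance, are
\begin{equation}
p_{ij}=\Phi(E_{jj})_{ii},\qquad G=\sum_{i\le n_1<j}p_{ij}.
\end{equation}
For $K=1$ this is the familiar formula $G=T_{12}+T_{13}T_{32}/(T_{31}+T_{32})$, with the source, drain, and probe labeled $1$, $2$, and $3$.

Two properties of $\Phi$ will be needed. Unitarity of $S$ gives
\begin{equation}
\sum_b\Lambda_{ab}=\tr B_a,\qquad \sum_a\Lambda_{ab}=\tr A_b,
\label{sums}
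\end{equation}
hence $\Phi(1)=1$ and $\tr\Phi(\rho)=\tr\rho$. Furthermore, $\Lambda_{ab}=N_a(\delta_{ab}-\Pi_{ab})$, where $\Pi$ has non-negative elements and row sums $\le1$. The spectral radius of $\Pi$ is an eigenvalue, so it is less than $1$, and the geometric series shows that $(\Lambda^{-1})_{ab}\ge0$. Therefore
\begin{equation}
\Phi(\rho)=s\rho s^\dagger+\sum_\alpha F_\alpha\rho F_\alpha^\dagger ,
\label{Kraus}
\end{equation}
where each $F_\alpha$ is a multiple of one of the matrices $t'E_{kl}t$.

Now remove the reservoirs from the voltage leads and close these leads by a mirror. By a mirror we mean a unitary $N\times N$ reflection matrix $W$ for which $1-rW$ is invertible. (If $K>1$, it may connect different voltage leads.) The result is a phase-coherent conductor with the unitary scattering matrix
\begin{equation}
S_W=s+t'W(1-rW)^{-1}t .
\end{equation}
We call the voltage leads \emph{equivalent to a random mirror} if $W$ can be given a probability distribution such that
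\begin{equation}
\E\,S_W=s,\qquad \E\,S_W\rho S_W^\dagger=\Phi(\rho)\quad\text{for all }\rho .
\label{equiv}
\end{equation}
The average $\E$ is taken at fixed $S$. We reserve $\langle\cdots\rangle$ for an average over samples.

The problem is simplified by the polar decomposition.\cite{RMP} Choose a singular value decomposition $r=-v(\sigma\oplus1)v'$, where $\sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_d)$ contains the singular values which are less than $1$. Unitarity of $S$ then provides unitary matrices $u,u'$ such that
\begin{equation}
s=u(\sigma\oplus1)u',\qquad t'=u(\sqrt T\oplus0)v',\qquad t=v(\sqrt T\oplus0)u',
\end{equation}
with $T=1-\sigma^2$ and rectangular zero blocks. The $T_i$ are the non-zero transmission eigenvalues into the voltage leads, and $1\le d\le\min(n,N)$. The mirror $W=v'^\dagger(w\oplus1)v^\dagger$, with $w\in\mathrm U(d)$, gives
\begin{equation}
S_W=u(U\oplus1)u',\qquad U=\sigma+\sqrt T\,w(1+\sigma w)^{-1}\sqrt T .
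\label{Moebius}
\end{equation}
This is the M\"obius transformation known from the theory of the Poisson kernel.\cite{MPS} It maps $\mathrm U(d)$ onto itself, with inverse
\begin{equation}
w=-\sigma+\sqrt T\,U(1-\sigma U)^{-1}\sqrt T .
\label{inverse}
\end{equation}

In the same basis $F_\alpha=u(\tilde F_\alpha\oplus0)u'$. The map $\phi(\rho)=\sigma\rho\sigma+\sum_\alpha\tilde F_\alpha\rho\tilde F_\alpha^\dagger$ on $d\times d$ matrices again preserves the trace and the unit matrix. A comparison of the four blocks of $u^\dagger\Phi(\rho)u$ shows that Eq.~(\ref{equiv}) holds once we have a random $U\in\mathrm U(d)$ with
\begin{equation}
\E\,U=\sigma,\qquad \E\,U\rho U^\dagger=\phi(\rho)\quad\text{for all }\rho .
\label{reduced}
\end{equation}
The first condition takes care of the two off-diagonal blocks. The mirror is recovered from $U$ by Eq.~(\ref{inverse}).

\section{One voltage lead}
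\label{one}

In this section we prove that \emph{for $K=1$, and for any $n$, $N$, and $S$, the voltage lead is equivalent to a random mirror whose distribution depends only on $r$.} For $K=1$ the map in Eq.~(\ref{reduced}) is
\begin{equation}
\phi(\rho)=\sigma\rho\sigma+\frac{T\tr T\rho}{\tau},\qquad \tau=\tr T .
\label{phi}
\end{equation}
The method is to pinch off the voltage lead gradually, as a function of a fictitious time $x$. At each step we compensate by a small random rotation of the incoming and outgoing modes. The compensation is exact if the channels are closed at the right relative rates.

Assume first that all $T_i<1$. Define
\begin{equation}
\gamma_{ij}=\frac{T_iT_j}{\sigma_i^2+\sigma_j^2}=\frac{T_iT_j}{2-T_i-T_j},\qquad g_i=\sum_{j=1}^d\gamma_{ij},
\label{gamma}
\end{equation}
and $g=\mathrm{diag}(g_1,\ldots,g_d)$. Starting at $x=0$ from the given values, we let $\sigma$, and with it $T$, $\tau$, $\gamma$, and $g$, evolve according to
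\begin{equation}
\dot\sigma_i=g_i\sigma_i .
\label{flow}
\end{equation}
The dot denotes $d/dx$. Since $\dot T_i=-2\sigma_i^2g_i$ lies between $-2\tau T_i$ and $0$, each $T_i$ decreases and cannot reach zero at finite $x$. The solution thus exists for all $x\ge0$. By the symmetry of $\gamma$,
\begin{equation}
\dot\tau=-\sum_{i,j}(\sigma_i^2+\sigma_j^2)\gamma_{ij}=-\tau^2,\qquad\text{so that}\quad \tau(x)=\frac{\tau(0)}{1+x\tau(0)} .
\label{tau}
\end{equation}
Let $\phi_x$ be the map (\ref{phi}) at time $x$. Because $\tau\to0$, it tends to the identity map as $x\to\infty$.

Next we introduce the operator
\begin{equation}
\mathcal L_x(\rho)=\sum_{i,j}\gamma_{ij}\rho_{jj}E_{ii}-\tfrac12(g\rho+\rho g),
\end{equation}
which is self-adjoint for the inner product $\tr\rho^\dagger\rho'$. The construction rests on the identity
\begin{equation}
\dot\phi_x=-\mathcal L_x\phi_x-\phi_x\mathcal L_x .
\label{key}
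\end{equation}
To verify it, consider first $E_{ij}$ with $i\ne j$. This is an eigenvector of $\phi_x$ with eigenvalue $\sigma_i\sigma_j$, and of $\mathcal L_x$ with eigenvalue $-\frac12(g_i+g_j)$. On these matrices Eq.~(\ref{key}) follows from Eq.~(\ref{flow}).

The diagonal matrices form an invariant subspace of both operators. If we regard them as column vectors, the operators become the $d\times d$ matrices
\begin{equation}
\phi_x=R+\theta\theta^\T/\tau,\qquad \mathcal L_x=\gamma-g,
\end{equation}
where $R=\sigma^2$ and $\theta=(T_1,\ldots,T_d)^\T$. The definition (\ref{gamma}) says that $\gamma R+R\gamma=\theta\theta^\T$, and Eq.~(\ref{flow}) says that $\dot R=2gR$. Also
\begin{equation}
(\mathcal L_x\theta)_i=\sum_j\gamma_{ij}(\sigma_i^2-\sigma_j^2)=2\sigma_i^2g_i-\tau T_i=-\dot T_i-\tau T_i .
\end{equation}
Combining these three relations we find
\begin{equation}
\mathcal L_x\phi_x+\phi_x\mathcal L_x=(\theta\theta^\T-\dot R)-(\dot\theta\theta^\T+\theta\dot\theta^\T)/\tau-2\theta\theta^\T .
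\end{equation}
The right-hand side is $-\dot\phi_x$, because $d\tau^{-1}/dx=1$ by Eq.~(\ref{tau}). This proves Eq.~(\ref{key}).

As is well known, an operator such as $\mathcal L_x$ describes the average effect of a white-noise Hamiltonian.\cite{KM} Let $H(x)$ be a Hermitian matrix with independent Gaussian increments of zero mean and covariance
\begin{equation}
\E\,dH_{ij}\,dH_{kl}=\gamma_{ij}(x)\,\delta_{il}\delta_{jk}\,dx .
\label{noise}
\end{equation}
Let $\Omega(x)$ solve the linear It\^o equation
\begin{equation}
d\Omega=\Omega\,(i\,dH-\tfrac12g\,dx),\qquad\Omega(0)=1 .
\label{SDE}
\end{equation}
Since $(dH)^2=g\,dx$, one has $d(\Omega\Omega^\dagger)=0$, so $\Omega$ is unitary. The coefficients $\gamma_{ij}(x)\le\frac12\tau(x)^2/\min_k\sigma_k(0)^2$ are integrable over $0\le x<\infty$. Hence $\Omega(x)$ converges in mean square to a unitary matrix $\Omega_\infty$. Averaging Eq.~(\ref{SDE}) and using Eq.~(\ref{flow}), we obtain
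\begin{equation}
\E\,\Omega_\infty=\exp\Bigl(-\tfrac12\int_0^\infty g\,dx\Bigr)=\sqrt{\sigma(0)} .
\label{meanOmega}
\end{equation}

By It\^o's formula, the map $\mathcal U_x(\rho)=\E\,\Omega\rho\Omega^\dagger$ satisfies $\dot{\mathcal U}_x=\mathcal U_x\mathcal L_x$. Its adjoint $\mathcal U_x^\dagger(\rho)=\E\,\Omega^\dagger\rho\Omega$ satisfies $\dot{\mathcal U}_x^\dagger=\mathcal L_x\mathcal U_x^\dagger$. Eq.~(\ref{key}) now implies that $\mathcal U_x\phi_x\mathcal U_x^\dagger$ does not depend on $x$. Equating its values at $0$ and $\infty$ gives
\begin{equation}
\phi_0=\mathcal U_\infty\mathcal U_\infty^\dagger .
\label{factor}
\end{equation}
We take two independent realizations $\Omega_\infty$ and $\Omega'_\infty$ and put
\begin{equation}
U=\Omega_\infty\Omega_\infty'^\dagger .
\label{result}
\end{equation}
By Eqs.~(\ref{meanOmega}) and (\ref{factor}), this matrix satisfies both conditions (\ref{reduced}).

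It remains to allow $T_i=1$. The pairs $(\E\,U,\ \rho\mapsto\E\,U\rho U^\dagger)$ which come from some distribution on $\mathrm U(d)$ form the convex hull of a compact set, in a real vector space of dimension $2d^2+d^4$. This hull is closed. The pair $(\sigma,\phi)$ is continuous in $\sigma$, so it lies in the hull also when some $\sigma_i$ vanish. The resulting mirror involves only $\sigma$, $v$, and $v'$, which were obtained from $r$. This completes the proof.

By Carath\'eodory's theorem, a mixture of at most $(d^2+1)^2$ mirrors is sufficient. Since $G$ is an average of the conductances of the $S_W$, a voltage probe can neither raise nor lower the conductance of a sample further than a suitable mirror in the same lead. If all $T_i$ are equal, the noise (\ref{noise}) is isotropic. The matrix $U$ then has the distribution of Dyson's Brownian motion\cite{Dyson} on $\mathrm U(d)$, started from the unit matrix, at the time when its mean has decayed to $\sigma$.

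\section{Single-channel versus multi-channel voltage lead}
\label{versus}

We keep $K=1$. For $N=1$, a uniformly distributed phase $w$ in Eq.~(\ref{Moebius}) gives $\E\,U=\sigma$ and $|U|=1$, and so solves Eq.~(\ref{reduced}). This is the mirror of Refs.~\onlinecite{Pilgram,Foerster}. It is the same for every sample, and it preserves time-reversal symmetry. Both properties are lost for $N>1$.

We first show that \emph{for $N>1$ no single distribution of $W$ satisfies Eq.~(\ref{equiv}) for all samples.} Take $n=N$, $u=u'=v=1$, and all $\sigma_i$ equal to a number $\sigma\in(0,1)$. Then $S_W=U$ is given by Eq.~(\ref{Moebius}) with $w=v'W$, while $\Phi$ does not depend on $v'$. If one distribution of $W$ served for all $v'$, we could average over $v'$, and a uniformly distributed $w\in\mathrm U(N)$ would serve as well. Eq.~(\ref{equiv}) requires
\begin{equation}
\E\,|\tr U|^2=\sum_{i,j}\Phi(E_{ij})_{ij}=N^2\sigma^2+1-\sigma^2 .
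\end{equation}
For uniform $w$, the traces $\tr w^k$ ($k\ge1$) are uncorrelated, with mean zero and variance $\min(k,N)$.\cite{Mehta} Expansion of Eq.~(\ref{Moebius}) in powers of $w$ gives instead
\begin{equation}
\E\,|\tr U|^2=N^2\sigma^2+(1-\sigma^2)^2\sum_{k\ge1}\sigma^{2k-2}\min(k,N)=N^2\sigma^2+1-\sigma^{2N} .
\end{equation}
The two expressions agree only for $N=1$.

To discuss time-reversal symmetry we use the linear functional
\begin{equation}
\kappa=\sum_{i,j}\Phi(E_{ji})_{ij}=\tr ss^*+\sum_{a,b}(\Lambda^{-1})_{ab}\tr A_aB_b^\T ,
\label{kappa}
\end{equation}
written here for any $K$. A term $F\rho F^\dagger$ in $\Phi$ contributes $\tr FF^*$ to $\kappa$. Hence, whenever $\Phi(\rho)=\E\,\hat S\rho\hat S^\dagger$ for a random unitary $n\times n$ matrix $\hat S$,
\begin{equation}
\E\,\|\hat S-\hat S^\T\|^2=2(n-\kappa),
\label{asym}
\end{equation}
where $\|X\|^2=\tr XX^\dagger$. For $K=1$ and $S=S^\T$ we have $\tr ss^*=n-\tau$ and $B_1^\T=A_1$, so that
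\begin{equation}
n-\kappa=\frac1\tau\sum_{i\ne j}T_iT_j .
\label{defect}
\end{equation}
A symmetric mirror on a symmetric sample gives a symmetric $S_W$. We conclude that \emph{for a time-reversal symmetric sample the mirrors can be chosen symmetric if and only if $d=1$.} (For $d=1$ choose $v'=v^\T$, which is possible because $r$ is symmetric.) For $d>1$, every equivalent ensemble has the same non-zero mean square asymmetry of $S_W$.

The number $\kappa$ can be measured as a conductance, for any $K$. Insert a reflectionless, time-reversal symmetric mode mixer between the sample and the source and drain, so that $S\to(Q\oplus1)S(Q^\T\oplus1)$, and average uniformly over $Q\in\mathrm U(n)$. Each term $F\rho F^\dagger$ in Eq.~(\ref{Kraus}), including $F=s$, contributes $|\psi^\T F\psi|^2$ to $p_{ii}$, with $\psi$ a random unit vector. The average of this contribution is $(\tr FF^\dagger+\tr FF^*)/[n(n+1)]$. Thus $p_{ii}$ has the average $(n+\kappa)/[n(n+1)]$. The averages of the off-diagonal $p_{ij}$ are all equal, and follow from $\sum_ip_{ij}=1$. The conductance averaged over the mixer is
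\begin{equation}
\overline G=\frac{n_1n_2}{n+1}+\frac{n_1n_2}{n(n^2-1)}\,(n-\kappa).
\label{Gbar}
\end{equation}

We apply these results to a chaotic cavity with ideal current leads ($n_1,n_2\ge1$) and one voltage lead, whose modes have arbitrary transparencies $\Gamma_k>0$. The distribution of $S$ is the Poisson kernel,\cite{BB95,MPS} and its density with respect to the circular ensemble depends on $r$ only. For $\beta=1$ it is therefore unchanged by the mixer, and Eqs.~(\ref{asym}) and (\ref{Gbar}) give
\begin{equation}
\langle G\rangle=\frac{n_1n_2}{n+1}+\frac{n_1n_2}{2n(n^2-1)}\bigl\langle\E\,\|S_W-S_W^\T\|^2\bigr\rangle .
\end{equation}
The first term is the phase-coherent value. The suppression of weak localization is thus proportional to the mean square asymmetry which the mirror has to introduce. By Eq.~(\ref{defect}) it vanishes for $N=1$, in agreement with Eq.~(\ref{BBmean}). It is positive for $N>1$, since then $d>1$ with probability one.

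For $\beta=2$ the distribution is unchanged by $S\to(Q\oplus1)S(Q'\oplus1)$, with $Q$ and $Q'$ independent and uniform in $\mathrm U(n)$. After this substitution $p_{ij}=\E\,|(QS_WQ')_{ij}|^2$, and for fixed $S$ and $W$ the matrix $QS_WQ'$ is uniform in $\mathrm U(n)$. Jensen's inequality gives
\begin{equation}
\langle f(p)\rangle\le\langle f(p)\rangle_0
\label{convex}
\end{equation}
for \emph{every continuous convex function $f$ of the whole matrix $p=(p_{ij})$, for $\beta=2$ and any $N$ and $\Gamma_k$.} The subscript $0$ refers to the cavity without a probe. In particular, the probe leaves all mean conductance coefficients unchanged and cannot increase the variance of any linear combination of them. For $\beta=1$ and $N=1$ the same argument applies with $Q'=Q^\T$, because $S_W$ is then symmetric. For $\beta=1$ and $N>1$, Eq.~(\ref{convex}) fails already for $f=G$.

\section{Several voltage leads}
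\label{several}

We now fix $n$ and the mode numbers $N_1,\ldots,N_K$ of $K\ge2$ voltage leads. We will show that \emph{if $\min(n,N)\le2$, the voltage leads of every sample are equivalent to a random mirror,} and that \emph{if $\min(n,N)\ge3$, there is a symmetric $S$ for which $\Phi(\rho)$ is not of the form $\E\,\hat S\rho\hat S^\dagger$ for any random unitary $\hat S$.}

Suppose $\min(n,N)\le2$, so that $d\le2$. For $d=1$ the map $\phi$ is the identity, and any random phase factor with mean $\sigma$ solves Eq.~(\ref{reduced}). For $d=2$ we use the theorem\cite{LS} that a completely positive map on $2\times2$ matrices which preserves the trace and the unit matrix is a mixture of unitary conjugations. This gives the second condition in Eq.~(\ref{reduced}). We have to rearrange the mixture so that it satisfies the first one too.

Let $e_0=1$, and let $e_1,e_2,e_3$ be $i$ times the Pauli matrices. The unitary $2\times2$ matrices are $\zeta\sum_\mu q_\mu e_\mu$, with $|\zeta|=1$ and $q$ a real unit vector. Write
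\begin{equation}
\sigma=\sum_\mu c_\mu e_\mu,\qquad \phi(\rho)=\sum_{\mu,\nu}C_{\mu\nu}\,e_\mu\rho e_\nu^\dagger .
\end{equation}
The $4\times4$ matrix $C$ is determined by $\phi$. By the quoted theorem it is an average of matrices $qq^\T$, so it is real and has unit trace. The definition of $\phi$ shows that $C\ge cc^\dagger$. Hence $c=C\xi$ for a complex vector $\xi$ with $\eta\equiv\xi^\dagger C\xi\le1$.

The real symmetric matrix $C^{1/2}(\mathrm{Re}\,\xi\xi^\dagger-\eta)C^{1/2}$ is traceless. It therefore has a zero diagonal in some real orthonormal basis $o_1,\ldots,o_4$. (Combine its eigenvectors with coefficients $\pm\frac12$, using the signs of a Hadamard matrix.) Define weights $\pi_k\ge0$ and real unit vectors $q^{(k)}$ by $C^{1/2}o_k=\sqrt{\pi_k}\,q^{(k)}$, omitting those with $\pi_k=0$. Then
\begin{equation}
\sum_k\pi_kq^{(k)}q^{(k)\T}=C,\qquad\sum_k\pi_k=1,\qquad|q^{(k)\T}\xi|^2=\eta\le1 .
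\end{equation}
Choose $k$ with probability $\pi_k$, then choose a random phase factor $\zeta$ with mean $q^{(k)\T}\xi$, and put $U=\zeta\sum_\mu q^{(k)}_\mu e_\mu$. This $U$ reproduces $C$, and its mean has the coefficients $C\xi=c$. Both conditions (\ref{reduced}) are satisfied.

We turn to the counterexample, and start with $n=3$ and $N\ge3$. An antisymmetric $3\times3$ matrix has rank at most $2$, and the singular values of $\hat S-\hat S^\T$ are at most $2$. Hence $\|\hat S-\hat S^\T\|^2\le8$. By Eq.~(\ref{asym}), every average of phase-coherent conductors obeys
\begin{equation}
\kappa\ge-1 .
\label{witness}
\end{equation}
This criterion is due to Mendl and Wolf.\cite{MW} By Eq.~(\ref{Gbar}) it is equivalent to the conductance inequality $\overline G\le\frac56$, for $n_1=1$ and $n_2=2$.

If some voltage lead has more than one mode, we number the $N$ modes so that modes 1 and 2 are in that lead and mode 3 is in another. Let $Y$ be the $N\times3$ matrix with the orthonormal columns
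\begin{equation}
y_1=\frac{(1,-1,0,\ldots,0)^\T}{\sqrt2},\quad y_2=\frac{(1,1,-2,0,\ldots,0)^\T}{\sqrt6},\quad y_3=\frac{(1,\ldots,1)^\T}{\sqrt N}.
\end{equation}
With the $3\times3$ matrices $X=E_{12}+E_{21}$ and $D=\mathrm{diag}(\sqrt\epsilon,\sqrt\epsilon,1)$, where $0\le\epsilon\le1$, we define
\begin{equation}
s=\sqrt{1-\epsilon}\,X,\qquad t=t'^\T=YD,\qquad r=-\sqrt{1-\epsilon}\,YXY^\T+i(1-YY^\T).
\label{example}
\end{equation}
This $S$ is symmetric. It is unitary because $DX=XD$ and $(1-\epsilon)X^2+D^2=1$.

We have $A_a=B_a=DY^\T P_aYD$. The matrix $\Lambda$ is symmetric and linear in $\epsilon$. Its off-diagonal elements are $\le0$, and its row sums are $h_a=\tr B_a\ge1/N$. Hence $\Lambda\ge1/N$ as a quadratic form, including at $\epsilon=0$.

If $\Phi$ were a mixture of unitary conjugations, the same would be true of $\rho\mapsto Z\Phi(\rho)Z$, where $Z=\mathrm{diag}(z,-z,1)$ and $z=\pm1$. This is the map of the same sample with a phase shift $\pi$ added to one outgoing mode. We compute its functional $\kappa_z$ from Eq.~(\ref{kappa}), with $s\to Zs$ and $A_a\to ZA_aZ$. In terms of the $K$-component vectors $m_1,m_2,m_3$ with elements $(m_i)_a=y_i^\T P_ay_3$, the result for small $\epsilon$ is
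\begin{equation}
\kappa_z=-2(1-\epsilon)+m_3^\T\Lambda^{-1}m_3+2z\epsilon(\lambda_1-\lambda_2)+\mathcal O(\epsilon^2).
\end{equation}
Here $\lambda_i$ is the value of $m_i^\T\Lambda^{-1}m_i$ at $\epsilon=0$.

The second term is fixed by current conservation. One has $m_3=h-\epsilon\ell$, where $\ell_a=y_1^\T P_ay_1+y_2^\T P_ay_2$. By Eq.~(\ref{sums}), all elements of $\Lambda^{-1}h$ are equal to $1$. Since $\sum_ah_a=1+2\epsilon$ and $\sum_a\ell_a=2$, we find $m_3^\T\Lambda^{-1}m_3=1-2\epsilon+\mathcal O(\epsilon^2)$, and therefore
\begin{equation}
\kappa_z=-1+2z\epsilon(\lambda_1-\lambda_2)+\mathcal O(\epsilon^2).
\end{equation}
For small $\epsilon>0$, one of the two signs $z$ violates Eq.~(\ref{witness}), provided that $\lambda_1\ne\lambda_2$.

If modes 1 and 2 share a lead, then $m_1=0$ and $m_2\ne0$, so $\lambda_1=0<\lambda_2$. Otherwise all voltage leads have a single mode. Then $m_i=y_i/\sqrt N$, and at $\epsilon=0$
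\begin{equation}
\Lambda_{kl}=\delta_{kl}-[(YXY^\T)_{kl}]^2-[(1-YY^\T)_{kl}]^2 .
\end{equation}
The first three columns of $1-YY^\T$ are identical, so the last term annihilates $y_1$ and $y_2$. The squares $[(YXY^\T)_{kl}]^2$ vanish outside the block $k,l\le3$, where they form the matrix
\begin{equation}
\frac13\begin{pmatrix}1&0&1\\0&1&1\\1&1&0\end{pmatrix}.
\end{equation}
Thus $\Lambda y_1=\frac23y_1$ and $\Lambda y_2=\frac43y_2$, which gives $\lambda_1=3/(2N)$ and $\lambda_2=3/(4N)$. These are again different, and the proof for $n=3$ is complete.

For $n>3$ we add $n-3$ fully reflected modes to the current leads. The projector $P$ onto the first three modes then satisfies $\Phi(P)=P$. Any representation $\Phi(\rho)=\E\,\hat S\rho\hat S^\dagger$ would have $\E\,\|(1-P)\hat SP\|^2=0$. The matrix $\hat S$ would be block diagonal, and its first block would represent the map for $n=3$, which we have shown to be impossible.

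The smallest case is $n=3$, $N_1=2$, $N_2=1$. Then $\Lambda_{11}=\frac23(2+\epsilon)$, $\Lambda_{12}=-\frac23(1-\epsilon)$, and $\Lambda_{22}=1$. Eq.~(\ref{kappa}) gives, without expansion in $\epsilon$,
\begin{equation}
\kappa_{+1}=-1+\frac{6\epsilon^2}{1+2\epsilon}-\frac{\epsilon(2-\epsilon)}{4-\epsilon}.
\end{equation}
For $\epsilon=\frac1{20}$ the phase-shifted sample has $\overline G=\frac56+\frac4{4345}$, above the bound for phase-coherent conductors. If its two voltage leads are connected to a common reservoir, the last term in $\kappa_{+1}$ is absent. The bound is then obeyed for all $\epsilon$, as Sec.~\ref{one} requires.

\section{Conclusion}

For non-interacting electrons in linear response, a conductor with one voltage probe has exactly the mean currents of an ensemble of phase-coherent conductors, in which the probe is closed by a mirror. This holds for any number of channels. When all transmission eigenvalues $T_i$ into the probe are less than one, the ensemble is generated by white noise of strength $T_iT_j/(2-T_i-T_j)$ along the flow (\ref{flow}). The remaining cases follow by a limit. A multi-channel probe differs from a single-channel one in that the mirror has to be adapted to the sample and, once two channels are coupled, has to break time-reversal symmetry. The second difference accounts for the observation\cite{BB95,BM95} that weak localization in a chaotic cavity survives a single-channel probe, but is reduced by a wider one.

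With two or more probes the equivalence holds for all samples precisely if $\min(n,N)\le2$. Beyond that range, separate probes can cause a loss of coherence which no fluctuating phase-coherent conductor reproduces. We have not characterized the individual samples for which this happens. Nor have we considered shot noise and higher cumulants, for which the equivalence is known when $N=1$.\cite{Pilgram,Foerster} The mirror constructed here is only claimed to reproduce the mean currents.

\end{document}
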